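# Long steps in an extragradient-like iterative algorithm: an exact threshold for variational inequalities and the exponent 3/8 for monotone inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm of Qing and Shang applies two projection steps, a $W$-mapping and a viscosity step. We allow any fixed finite list of projection steps with one $\mu$-inverse-strongly monotone mapping, and ask which lists give strong convergence for all data, the weights of the $W$-mapping included. Suppose that one step $\lambda$ exceeds $2\mu$, that the others are below $2\mu$, and that $\eta_1,\dots,\eta_N$ are the steps preceding $\lambda$. The exact condition is then
$$\lambda(\lambda-2\mu)\le\sum_{j=1}^N\eta_j(2\mu-\eta_j).$$
It is unchanged if the projection is replaced by a proximal mapping. For resolvents of arbitrary maximal monotone operators, and $\eta_1=\dots=\eta_N$ fixed, the longest admissible final step has order $N^{3/8}$ instead of $N^{1/2}$. Sharpness is shown by examples in dimensions two and three.

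**MSC:** 47H05; 47H09; 47J25; 90C33

**Keywords:** inverse-strongly monotone mapping; long step; nonexpansive mapping; projection; strong convergence

## 1 Introduction

Projection methods for a $\mu$-inverse-strongly monotone mapping are normally run with steps below $2\mu$, because a longer step can move the iterate away from a solution. For gradients of convex functions, occasional much longer steps are now known to be safe, and even to accelerate convergence [1–3]. The proofs use values of the objective function, which a general monotone mapping does not have.

Qing and Shang [4] proved strong convergence of an algorithm that takes two projection steps in succession and then applies a $W$-mapping and a viscosity step. If both projection steps use the same mapping, the progress made by the first may pay for a second step longer than $2\mu$. In this paper, we determine how long a step any number of short steps can pay for. A list of step sizes is called admissible if it guarantees strong convergence for all data, including all weights of the $W$-mapping. We prove three theorems.

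* For projections and proximal mappings, we find all admissible lists with one step above $2\mu$ and the others below $2\mu$, the boundary case included (Theorem 3.1). After $N$ steps of size $\mu$, for example, the longest admissible step is exactly $(1+\sqrt{N+1})\mu$.
* For the same classes, we find the exact condition for two consecutive long steps after short steps of total size at least $4\mu$ (Theorem 3.2).
* For resolvents of general maximal monotone operators, the longest admissible final step after $N$ short steps of a fixed size has order $N^{3/8}$ (Theorem 3.3).

Thus projections and general resolvents, which share the classical bound $2\mu$, obey different power laws for long steps. The first theorem also gives the exact convergence region of the ordinary projection method with periodic steps and one long step per period.

## 2 Preliminaries

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_K$ and normal cone $N_K$. The fixed point set of a mapping $T$ is written $F(T)$. A mapping $B:K\to H$ is $\mu$-inverse-strongly monotone if
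$$\langle Bx-By,x-y\rangle\ge\mu\|Bx-By\|^2,\quad\forall x,y\in K.$$
For a maximal monotone operator $Q$ with domain in $K$, put
$$R_t=(I+tQ)^{-1}(I-tB),\qquad \Omega=(B+Q)^{-1}0 .$$
For every $t>0$, the mapping $R_t:K\to K$ is Lipschitz and $F(R_t)=\Omega$. It is nonexpansive if $t\le2\mu$. When $Q=N_K$, we have $R_t=P_K(I-tB)$, and $\Omega$ is the solution set $VI(K,B)$ of the variational inequality.

Let $T_1,T_2,\dots$ be nonexpansive self-mappings of $K$, and let the weights satisfy $\gamma_k>0$ and $\sup_k\gamma_k<1$. Following Shimoji and Takahashi [5], set
$$U_{n,n+1}=I,\qquad U_{n,k}=\gamma_kT_kU_{n,k+1}+(1-\gamma_k)I,\qquad W_n=U_{n,1}.$$
Let $f:K\to K$ be an $\alpha$-contraction. Let $A$ be a bounded self-adjoint operator on $H$ with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, and let $0<\gamma<\bar\gamma/\alpha$.

Takahashi and Toyoda [6] and Iiduka and Takahashi [7] combined one projection step with a nonexpansive mapping. Using the viscosity scheme of Marino and Xu [8], Qing and Shang [4] studied
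$$x_{n+1}=P_K\big(\alpha_n\gamma f(x_n)+(I-\alpha_nA)W_nP_K(I-\lambda_nB_1)P_K(I-\eta_nB_2)x_n\big).\tag{2.1}$$
Here $B_i$ is $\mu_i$-inverse-strongly monotone, and the steps lie in a compact subinterval of $(0,2\min\{\mu_1,\mu_2\})$. For unrelated mappings, a constant step above $2\mu_i$ cannot be allowed: take $B_i=I/\mu_i$ and the other mapping zero.

We therefore use one mapping $B$. For a *schedule* $(t_1,\dots,t_m)$ of positive numbers, consider
$$\Phi=R_{t_m}\cdots R_{t_1},\qquad x_{n+1}=P_K\big(\alpha_n\gamma f(x_n)+(I-\alpha_nA)W_n\Phi x_n\big).\tag{2.2}$$
We always assume that $x_1\in K$, $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $F=\Omega\cap\bigcap_iF(T_i)\neq\emptyset$. Since $A-\gamma f$ is Lipschitz and strongly monotone, there is a unique $x^*\in F$ with
$$\langle(A-\gamma f)x^*,y-x^*\rangle\ge0,\quad\forall y\in F.$$

Fix $\mu$. A schedule is *admissible* for a class of operators $Q$ if $x_n\to x^*$ strongly for every $Q$ in the class and every choice of the other data above. We consider three increasing classes: normal cones $Q=N_K$, subdifferentials of proper lower semicontinuous convex functions, and all maximal monotone operators.

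Two ways of exceeding the usual bounds without a gradient structure are known. Giselsson [9] allows forward–backward steps up to $4\mu$ when they are followed by under-relaxation. Combettes and Madariaga [10] allow random relaxation parameters $t>2$ under a condition on the expectation of $t(2-t)$. Sharp ranges for other splitting methods appear in [11, 12]. Our steps are deterministic, unrelaxed and arbitrarily large, and we know of no earlier sharp result for them in the constrained, non-gradient setting.

We borrow two ideas. The norm of the vector $u_j$ below plays the role of the tangent residual of [13]. Defining operators by interpolating finitely many values is familiar from performance estimation [14].

We use the demiclosedness principle, Opial's lemma, the Kirszbraun extension theorem and the existence of maximal monotone extensions [15], together with the following lemmas.

**Lemma 2.1** [5, 16] *If $\bigcap_iF(T_i)\ne\emptyset$, then $W_n$ converges uniformly on bounded subsets of $K$ to a nonexpansive mapping $W$ with $F(W)=\bigcap_iF(T_i)$.*

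**Lemma 2.2** [8] *If $0<s\le\|A\|^{-1}$, then $\|I-sA\|\le1-s\bar\gamma$.*

**Lemma 2.3** [17] *Let $\xi_n\ge0$ and $\xi_{n+1}\le(1-\delta_n)\xi_n+\delta_n\beta_n$, where $\delta_n\in(0,1)$ and $\sum\delta_n=\infty$. Suppose that $\limsup_k\beta_{n_k}\le0$ along every subsequence with $\liminf_k(\xi_{n_k+1}-\xi_{n_k})\ge0$. Then $\xi_n\to0$.*

Replacing $(B,Q,t_j)$ by $(\mu B,\mu Q,t_j/\mu)$ leaves $\Phi$ unchanged. **In the remaining lemmas and in all proofs, we take $\mu=1$.**

Given $p\in\Omega$ and $z_0\in K$, put $z_j=R_{t_j}z_{j-1}$ and $b_j=Bz_j-Bp$. For $j\ge1$, put
$$r_j=\frac{z_{j-1}-z_j}{t_j},\qquad a_j=r_j-b_{j-1},\qquad d_j=b_j-b_{j-1},\qquad u_j=a_j+b_j=r_j+d_j .$$
Then $a_j\in Qz_j+Bp$, $0\in Qp+Bp$ and $u_j\in(B+Q)z_j$. Hence
$$\sigma_j:=\langle b_j,z_j-p\rangle-\|b_j\|^2\ge0,\qquad \rho_j:=\langle a_j,z_j-p\rangle\ge0 .$$
Finally, let
$$D_j=\|z_{j-1}-p\|^2-\|z_j-p\|^2,\qquad \Gamma=\Gamma(z_0)=\|(2-t_1)d_1+t_1a_1\|^2+2t_1\sigma_0 .$$

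**Lemma 2.4** *We have*
$$D_j=t_j(2-t_j)\|b_{j-1}\|^2+t_j^2\|a_j\|^2+2t_j(\sigma_{j-1}+\rho_j),\tag{2.3}$$
$$\|b_{j-1}\|^2\ge\|b_j\|^2+(2/t_j-1)\|d_j\|^2+2\langle d_j,a_j\rangle,\tag{2.4}$$
$$\|r_j\|^2\ge\|u_j\|^2+(2/t_j-1)\|d_j\|^2,\tag{2.5}$$
$$\|r_{j+1}\|\le\|u_j\|\le\max\{1,t_j-1\}\|r_j\|.\tag{2.6}$$
*If $t_1<2$, then $D_1\ge\Gamma$.*

*Proof* Identity (2.3) follows by taking squared norms in
$$z_{j-1}-p-t_jb_{j-1}=z_j-p+t_ja_j.$$
Inverse-strong monotonicity gives $\langle d_j,r_j\rangle\le-\|d_j\|^2/t_j$. Expanding $\|b_{j-1}+d_j\|^2$ and $\|r_j+d_j\|^2$ then gives (2.4) and (2.5).

Since $\|d_j\|\le t_j\|r_j\|$, (2.5) implies the second inequality in (2.6). Monotonicity of $Q$ gives $\langle r_{j+1}-u_j,r_{j+1}\rangle=\langle a_{j+1}-a_j,r_{j+1}\rangle\le0$, which implies the first.

Substituting (2.4) into (2.3) with $j=1$ gives $D_1\ge t_1(2-t_1)\|b_1\|^2+\Gamma$. □

**Lemma 2.5** *Let $t_1<2$ and fix $p\in\Omega$. Let $\{v_n\}\subset K$ be bounded with $\Gamma(v_n)\to0$. Then the vectors $r_1,\dots,r_m$ associated with $z_0=v_n$ tend to zero, $v_n-\Phi v_n\to0$, and all weak cluster points of $\{v_n\}$ lie in $\Omega$.*

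*Proof* All the associated vectors are bounded. Put $\theta=t_1/(2-t_1)$. By hypothesis, $\sigma_0\to0$ and $b_1=b_0-\theta a_1+o(1)$. From $\sigma_1\geq0$ and $\rho_1\ge0$, we obtain
$$\|b_0-\theta a_1\|^2\le\langle b_0,z_1-p\rangle+o(1)=\|b_0\|^2-t_1\langle b_0,b_0+a_1\rangle+o(1).$$
Since $2\theta-t_1=t_1\theta$, this says that
$$t_1\|b_0\|^2-t_1\theta\langle b_0,a_1\rangle+\theta^2\|a_1\|^2\le o(1).$$
The form on the left is positive definite, because $t_1^2<4t_1$. Hence $r_1=b_0+a_1\to0$, and every $r_j\to0$ by (2.6). The last assertion follows from the demiclosedness of $I-R_{t_1}$. □

**Lemma 2.6** *Let $t_1<2$. Suppose that*
$$\|z_0-p\|^2-\|\Phi z_0-p\|^2\ge\tfrac12\Gamma(z_0),\quad\forall z_0\in K,\ p\in\Omega.\tag{2.7}$$
*Then the sequence (2.2) converges strongly to $x^*$.*

*Proof* Take $p=x^*$, and put
$$w_n=W_n\Phi x_n,\qquad \delta=\bar\gamma-\gamma\alpha,\qquad v=\gamma f(x^*)-Ax^*,\qquad \xi_n=\|x_n-x^*\|^2.$$
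Then $x_{n+1}=P_K(x^*+e_n+\alpha_nv)$, where
$$e_n=(I-\alpha_nA)(w_n-x^*)+\alpha_n\gamma\big(f(x_n)-f(x^*)\big).$$
By (2.7) and Lemma 2.2, $\|e_n\|\le(1-\delta\alpha_n)\|x_n-x^*\|$ for large $n$. It follows by induction that $\{x_n\}$ is bounded. Since $w_n\in K$, we also have $x_{n+1}-w_n\to0$.

Firm nonexpansiveness of $P_K$ gives $\xi_{n+1}\le\langle e_n+\alpha_nv,x_{n+1}-x^*\rangle$. Hence, for large $n$,
$$\xi_{n+1}\le(1-\delta\alpha_n)\xi_n+2\alpha_n\langle v,x_{n+1}-x^*\rangle.\tag{2.8}$$
Next, $W_n=(1-\gamma_1)I+\gamma_1T_1U_{n,2}$, and $T_1U_{n,2}$ is nonexpansive and fixes $x^*$. Therefore
$$\xi_{n+1}\le\xi_n-\tfrac12\Gamma(x_n)-\frac{1-\gamma_1}{\gamma_1}\|\Phi x_n-w_n\|^2+o(1).$$

Consider a subsequence along which $\liminf(\xi_{n+1}-\xi_n)\ge0$. Along it, $\Gamma(x_n)\to0$ and $\Phi x_n-w_n\to0$. Lemmas 2.1 and 2.5 show that, along this subsequence, $x_{n+1}-x_n\to0$, $x_n-Wx_n\to0$, and all weak cluster points lie in $F$. Thus $\limsup\langle v,x_{n+1}-x^*\rangle\le0$ along it. Lemma 2.3 applied to (2.8) completes the proof. □

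The next lemma produces the examples for (2.2). It shows that the terms $\sigma_j$ and $\rho_j$ in (2.3) can be made negligible by placing the solution far away in one extra dimension.

**Lemma 2.7** *Let $\hat z_0,\dots,\hat z_m$, $\hat b_0,\dots,\hat b_{m-1}$ and $\hat a_1,\dots,\hat a_m$ be vectors in $\mathbb R^d$ with $\hat z_j=\hat z_{j-1}-t_j(\hat b_{j-1}+\hat a_j)$. Suppose that, for $i\ne j$,*
$$\begin{aligned}
\langle\hat b_i-\hat b_j,\hat z_i-\hat z_j\rangle&>\|\hat b_i-\hat b_j\|^2&&\text{unless }\hat b_i=\hat b_j=0,\\
\langle\hat a_i-\hat a_j,\hat z_i-\hat z_j\rangle&>0&&\text{unless }\hat a_i=\hat a_j=0,
\end{aligned}\tag{2.9}$$
*and that*
$$\Sigma:=\sum_{j=1}^m\big(t_j(2-t_j)\|\hat b_{j-1}\|^2+t_j^2\|\hat a_j\|^2\big)<0 .$$
*Then there are data with $K=H=\mathbb R^{d+1}$ and $F\neq\emptyset$ for which (2.2) stays at one point outside $\Omega$, for every $\{\alpha_n\}$. If all $\hat a_j=0$, one can take $Q=0=N_K$.*

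*Proof* Fix $\varepsilon>0$ with $\Sigma+4\varepsilon\sum t_j<0$. For large $L$, set
$$b_j=\Big(\hat b_j,\frac{\varepsilon+\|\hat b_j\|^2-\langle\hat b_j,\hat z_j\rangle}{L}\Big),\qquad a_j=\Big(\hat a_j,\frac{\varepsilon-\langle\hat a_j,\hat z_j\rangle}{L}\Big),$$
except that a zero vector $\hat b_j$ or $\hat a_j$ is lifted to zero. Put $z_0=(\hat z_0,L)$ and $z_j=z_{j-1}-t_j(b_{j-1}+a_j)$. Then $z_j=(\hat z_j,L+O(1/L))$.

Each of the numbers $\langle b_j,z_j\rangle-\|b_j\|^2$ and $\langle a_j,z_j\rangle$ either is zero or tends to $\varepsilon$ as $L\to\infty$. The strict inequalities (2.9) persist for the lifted vectors when $L$ is large.

Consequently, the assignment $0\mapsto0$, $z_j\mapsto z_j-2b_j$ is well defined and nonexpansive. Extend it to a nonexpansive mapping $T$ of $H$, and put $B=(I-T)/2$. Then $B$ is $1$-inverse-strongly monotone, $B0=0$ and $Bz_j=b_j$. The pairs $(z_j,a_j)$ and $(0,0)$ form a monotone set. Let $Q$ be a maximal monotone extension of it, with $Q=0$ if all $a_j=0$.

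Now $0\in\Omega$ and $z_j=R_{t_j}z_{j-1}$. By (2.3) and the choice of $\varepsilon$, the point $y=\Phi z_0$ satisfies $\|y\|>\|z_0\|$ for large $L$. In particular, $z_0\notin\Omega$.

Choose $\gamma_1\in(0,1)$ with $\|z_0-(1-\gamma_1)y\|\le\gamma_1\|y\|$, and define the linear nonexpansive mapping
$$T_1x=\frac{\langle x,y\rangle}{\gamma_1\|y\|^2}\big(z_0-(1-\gamma_1)y\big).$$
Let $T_i=I$ and $\gamma_i=\gamma_1$ for $i\ge2$. Then $0\in F$ and $W_ny=z_0$ for all $n$. With $A=I$, $\gamma=1$, $f\equiv z_0$ and $x_1=z_0$, we obtain $x_n=z_0$ for all $n$. □

## 3 Main results

**Theorem 3.1** (i) *Every schedule admissible for normal cones satisfies $\sum_{j\le k}t_j(2\mu-t_j)\ge0$ for $k=1,\dots,m$.*

(ii) *Suppose that one entry $\lambda$ of a schedule exceeds $2\mu$ and that all the others lie in $(0,2\mu)$. Let $\eta_1,\dots,\eta_N$ be the entries preceding $\lambda$. The following are equivalent:*

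(a) *the schedule is admissible for normal cones;*

(b) *the schedule is admissible for subdifferentials;*

(c) $\lambda(\lambda-2\mu)\le\sum_{j=1}^N\eta_j(2\mu-\eta_j)$.

When $Q=0$, the inequality $\|\Phi z_0-p\|\le\|z_0-p\|$ follows at once from (c) and (2.3), because $\|b_j\|$ does not increase during short steps. With a constraint, $\|b_j\|$ may increase. The proof replaces $\|b_j\|^2$ by a changing convex combination of $\|b_j\|^2$ and $\|u_j\|^2$.

*Proof* First, we prove (i). Let $k$ be the first index with a negative partial sum, so that $t_k>2$. On the real line, take $\hat z_0=0$, all $\hat a_j=0$, and
$$\hat b_j=1-j\varepsilon\quad(j<k),\qquad\hat b_j=0\quad(j\ge k).$$
For small $\varepsilon>0$, we have $\hat z_0>\dots>\hat z_k=\dots=\hat z_m$. The slopes between consecutive distinct points $(\hat z_j,\hat b_j)$ are $\varepsilon/(t_j\hat b_{j-1})$ and $1/t_k$. They lie in $(0,1)$, and hence so do all chord slopes. This is (2.9). As $\varepsilon\to0$, $\Sigma$ tends to the negative partial sum, so Lemma 2.7 proves (i).

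In (ii), (b) implies (a), and (a) implies (c) by (i). Assume (c), so that $N\ge1$, and let $Q=\partial g$. Put
$$\varphi(z)=g(z)-g(p)+\langle Bp,z-p\rangle,\qquad\varphi_j=\varphi(z_j)\quad(j\ge1).$$
Then $\varphi\ge0=\varphi(p)$ and $a_j\in\partial\varphi(z_j)$. The subgradient inequality gives
$$\rho_j\ge\varphi_j\ge0,\qquad\varphi_{j-1}-\varphi_j\ge t_j\langle a_j,r_j\rangle\ \ (j\ge2),\qquad\varphi_{j+1}\ge-t_{j+1}\langle a_j,r_{j+1}\rangle.\tag{3.1}$$

Next, we choose the coefficients. For $0\le j\le N$, let
$$\tau_j=\sum_{i\le j}t_i,\qquad C_j=\sum_{i\le j}t_i(2-t_i),\qquad E_j=\sum_{i<k\le j}t_it_k,\qquad M_j=\min\{C_j,E_j\}.$$
For $j\geq1$, let $s_j=(M_j-M_{j-1})/t_j$. Then $s_j\ge0$ and $M_0=M_1=s_1=0$. We claim that
$$s_{j+1}\le s_j+t_j\quad(1\le j<N),\tag{3.2}$$
$$(C_j-M_j)^2\le C_j(2-t_j)(s_j+t_j)\quad(1\le j\le N).\tag{3.3}$$

The difference quotients of $C$ and $E$ are
$$(C_j-C_{j-1})/t_j=2-t_j,\qquad (E_j-E_{j-1})/t_j=\tau_{j-1}.$$
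Each increases by at most $t_j$ when $j$ is replaced by $j+1$. Choose $X\in\{C,E\}$ with $M_j=X_j$. Then $s_{j+1}\le(X_{j+1}-X_j)/t_{j+1}$ and $s_j\ge(X_j-X_{j-1})/t_j$, which proves (3.2).

For (3.3), we may assume $M_j=E_j$. Then $s_j+t_j\ge\tau_j$. Since $t_j\tau_j\le E_j+\sum_{i\le j}t_i^2$, we have $0\le C_j-E_j\le(2-t_j)\tau_j$. Multiplying this by $C_j-E_j\le C_j$ gives (3.3).

We now estimate the short steps. Put $G_0=0$, $V_0=\|z_0-p\|^2$, and, for $1\le j\le N$,
$$G_j=(C_j-M_j)\|b_j\|^2+M_j\|u_j\|^2,\qquad V_j=\|z_j-p\|^2+G_j+2(s_j+t_j)\varphi_j.$$
We use (2.6), (3.1) and the identity $\|b_{j-1}\|^2-\|r_j\|^2=\|a_j\|^2-2\langle a_j,r_j\rangle$ to obtain
$$\begin{aligned}
&G_{j-1}+t_j(2-t_j)\|b_{j-1}\|^2\\
&\quad\ge(C_j-M_{j-1})\|b_{j-1}\|^2+M_{j-1}\|r_j\|^2\\
&\quad=(C_j-M_j)\|b_{j-1}\|^2+M_j\|r_j\|^2+t_js_j\big(\|b_{j-1}\|^2-\|r_j\|^2\big)\\
&\quad\ge(C_j-M_j)\|b_{j-1}\|^2+M_j\|r_j\|^2+t_js_j\|a_j\|^2+2s_j(\varphi_j-\varphi_{j-1}).
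\end{aligned}$$
For $j=1$ the last term is omitted, since $s_1=0$. By (2.4) and (2.5),
$$(C_j-M_j)\|b_{j-1}\|^2+M_j\|r_j\|^2\ge G_j+C_j\frac{2-t_j}{t_j}\|d_j\|^2+2(C_j-M_j)\langle d_j,a_j\rangle.$$
Combining these two estimates with (2.3), (3.2) and $\rho_j\ge\varphi_j\geq0$, we find that
$$V_{j-1}-V_j\ge q_j+2t_j\sigma_{j-1},$$
where
$$q_j=C_j\frac{2-t_j}{t_j}\|d_j\|^2+2(C_j-M_j)\langle d_j,a_j\rangle+t_j(s_j+t_j)\|a_j\|^2 .$$
By (3.3), $q_j\ge0$. Moreover, $q_1+2t_1\sigma_0=\Gamma$. Summing over $j$ gives
$$\sum_{j=1}^ND_j\ge\Gamma+C_N\big((1-\omega_N)\|b_N\|^2+\omega_N\|u_N\|^2\big),\qquad\omega_N=\frac{M_N}{C_N}\in[0,1].\tag{3.4}$$
This estimate uses only $Q=\partial g$ and $t_1,\dots,t_N\in(0,2)$.

Finally, we estimate a long step. Let $j\ge1$, $t=t_{j+1}>2$ and $\omega\in[0,1]$. Put $\nu=\omega t(t-2)\le t^2$. By (3.1),
$$2t\rho_{j+1}\ge\frac{2\nu}{t}\varphi_{j+1}\ge-2\nu\langle a_j,b_j+a_{j+1}\rangle.$$
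Since $\|u_j\|^2-\|b_j\|^2=2\langle a_j,b_j\rangle+\|a_j\|^2$, identity (2.3) gives
$$\begin{aligned}
&D_{j+1}+t(t-2)\big((1-\omega)\|b_j\|^2+\omega\|u_j\|^2\big)\\
&\quad\ge(t^2-\nu)\|a_{j+1}\|^2+\nu\|a_{j+1}-a_j\|^2\ge0 .
\end{aligned}\tag{3.5}$$
Take $j=N$ and $\omega=\omega_N$. Then (3.4), (3.5) and (c) yield $\sum_{j\le N+1}D_j\ge\Gamma$. Any later step is shorter than $2$, and so has $D_j\ge0$. Thus (2.7) holds, and Lemma 2.6 completes the proof. □

With two long steps, the necessary condition (i) is no longer sufficient.

**Theorem 3.2** *Let $\eta_1,\dots,\eta_N\in(0,2\mu)$ with $\sum\eta_j\ge4\mu$, and let $\lambda,\lambda'>2\mu$. The schedule $(\eta_1,\dots,\eta_N,\lambda,\lambda')$ is admissible for normal cones, or for subdifferentials, if and only if*
$$\lambda(\lambda-2\mu)+(\lambda/\mu-1)^2\lambda'(\lambda'-2\mu)\le\sum_{j=1}^N\eta_j(2\mu-\eta_j).\tag{3.6}$$

*Proof* Since $\tau_N\ge4$, we have $2E_N=\tau_N^2-\sum\eta_j^2\ge2C_N$. Hence $\omega_N=1$ in (3.4). By (2.6), $\|u_{N+1}\|\le(\lambda-1)\|u_N\|$. Apply (3.5) with $\omega=1$ to both long steps. Under (3.6), this gives $\sum_{j\le N+2}D_j\ge\Gamma$, and Lemma 2.6 applies.

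Conversely, suppose that (3.6) fails. On the real line, take $\hat z_0=0$, all $\hat a_j=0$, and
$$\hat b_j=1-j\varepsilon\quad(j\le N),\qquad\hat b_{N+1}=(1-\lambda+\varepsilon)\hat b_N.$$
For small $\varepsilon>0$, the points $\hat z_0,\dots,\hat z_{N+1}$ decrease. The consecutive slopes are $\varepsilon/(\eta_j\hat b_{j-1})$ and $1-\varepsilon/\lambda$, so (2.9) holds as before. As $\varepsilon\to0$,
$$\Sigma\to C_N-\lambda(\lambda-2)-(\lambda-1)^2\lambda'(\lambda'-2)<0.$$
Lemma 2.7 completes the proof. □

The convergence proofs above use values of $g$. The next theorem shows that monotonicity of $Q$ cannot replace them.

**Theorem 3.3** *Let $\eta\in(0,2\mu)$. There are $c>0$ and $N_0$, depending only on $\eta/\mu$, such that the following hold for $N\ge N_0$ and the schedule of $N$ steps $\eta$ followed by one step $\lambda$.*

(a) *If $0<\lambda\le c\mu N^{3/8}$, the schedule is admissible for all maximal monotone operators.*

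(b) *If $\lambda\ge10\mu N^{3/8}$, it is not. There are data with $K=H=\mathbb R^3$ for which (2.2) stays at one point outside $\Omega$, for every $\{\alpha_n\}$.*

*Proof* (a) Below, $c_1$ and $c_2$ depend only on $\eta$. Put $D=\sum_{j\le N}D_j$. By (2.3) and the Cauchy–Schwarz inequality, for $j\le N$,
$$D_j\ge\eta(2-\eta)\|b_{j-1}\|^2+\eta^2\|a_j\|^2\ge\tfrac12\eta^2(2-\eta)\|r_j\|^2.\tag{3.7}$$
By (2.5) and (2.6), for $j\le N$,
$$\|r_{j+1}\|^2+(2/\eta-1)\|d_j\|^2\le\|r_j\|^2.$$
In particular, $\|r_j\|$ is nonincreasing. With $k=\lceil N/2\rceil$, it follows that
$$\|r_{N+1}\|^2+(2/\eta-1)\sum_{j=k}^N\|d_j\|^2\le\|r_k\|^2\le\frac{4D}{\eta^2(2-\eta)N}.\tag{3.8}$$

Let $\ell=\lceil\sqrt N\rceil$. For large $N$, we have $N-\ell+1\ge k$. By (3.7), some $i\in\{N-\ell,\dots,N-1\}$ satisfies $\|b_i\|^2\le D/(\eta(2-\eta)\ell)$. Using (3.8), we obtain
$$\|b_N\|^2\le2\|b_i\|^2+2\ell\sum_{j=i+1}^N\|d_j\|^2\le c_1N^{-1/2}D.$$
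For the last step, (2.3) and (3.8) give
$$-D_{N+1}\le\lambda^2\big(\|b_N\|^2-\|r_{N+1}-b_N\|^2\big)\le2\lambda^2\|b_N\|\,\|r_{N+1}\|\le c_2\lambda^2N^{-3/4}D.$$
Take $c=(2c_2)^{-1/2}$. Then $D+D_{N+1}\ge D/2\ge\Gamma/2$, and Lemma 2.6 applies.

(b) We construct vectors in the plane. During the short steps, the orbit moves along the first axis, while $\hat a_j$ and $\hat b_{j-1}$ build up opposite second components that reach order $N^{1/4}$. The long step leaves the axis.

Put $\ell=\sqrt N$ and $h=\sqrt{\eta\ell/2}$. Take $N_0$ so large that $6\le h\le N^{3/8}$ for $N\ge N_0$. Then $1+h^2<\eta\ell$ and $\lambda\ge10h$. Let
$$\beta_j=(1-1/\ell)^{N-j},\quad0\le j\le N.$$
These numbers satisfy $0<\beta_j-\beta_{j-1}\le1/\ell$, $\beta_N=1$ and $\sum\beta_j^2\le\ell$. Define $\hat z_0=0$ and
$$\begin{aligned}
\hat b_j&=\beta_j(1,h)&&(0\le j\le N),\\
\hat a_j&=(\beta_{j-1}-3,\,-h\beta_{j-1})&&(1\le j\le N),\\
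\hat a_{N+1}&=\big(-\tfrac32,\ \tfrac12-h\big).
\end{aligned}$$
The recursion in Lemma 2.7 becomes
$$\hat z_j-\hat z_{j-1}=\eta(3-2\beta_{j-1},0)\quad(j\le N),\qquad\hat z_{N+1}-\hat z_N=\tfrac\lambda2(1,-1).$$

We check (2.9). If $0\le i<j\le N$, then $\hat z_j-\hat z_i=(\xi,0)$, where $\xi\ge\eta(j-i)\ge\eta\ell(\beta_j-\beta_i)$. Therefore
$$\langle\hat b_j-\hat b_i,\hat z_j-\hat z_i\rangle\ge\eta\ell(\beta_j-\beta_i)^2>(1+h^2)(\beta_j-\beta_i)^2=\|\hat b_j-\hat b_i\|^2 .$$
If also $i\ge1$, then $\langle\hat a_j-\hat a_i,\hat z_j-\hat z_i\rangle=(\beta_{j-1}-\beta_{i-1})\xi>0$.

For $1\le j\le N$, the vector $\hat a_{N+1}-\hat a_j$ has first coordinate greater than $1/2$ and second coordinate less than $1/2$. Also, $\hat z_{N+1}-\hat z_j=(\xi+\lambda/2,-\lambda/2)$ for some $\xi\ge0$. The inner product of these two vectors is positive, so (2.9) holds.

The first $N$ terms of $\Sigma$ sum to at most
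$$9\eta^2N+2\eta(1+h^2)\sum_j\beta_j^2\le11\eta^2N.$$
Since $h\ge6$ and $\lambda\ge10h$, the last term satisfies
$$\lambda(2-\lambda)\|\hat b_N\|^2+\lambda^2\|\hat a_{N+1}\|^2=2\lambda(1+h^2)-\lambda^2\big(h-\tfrac32\big)\le-\tfrac12\lambda^2h .$$
Finally,
$$22\eta^2N/h=22\sqrt2\,\eta^{3/2}N^{3/4}<88N^{3/4}<\lambda^2.$$
Hence $\Sigma<0$, and Lemma 2.7 completes the proof. □

For $m=2$, we recover the algorithm of Qing and Shang with one mapping.

**Corollary 3.4** *In (2.1), let $B_1=B_2=B$, $\eta_n\equiv\eta\ne2\mu$ and $\lambda_n\equiv\lambda$. The schedule $(\eta,\lambda)$ is admissible for normal cones if and only if*
$$\eta<2\mu\quad\text{and}\quad(\eta-\mu)^2+(\lambda-\mu)^2\le2\mu^2.$$

*Proof* If $\eta<2$ and $\lambda\le2$, then $D_1\ge\Gamma$ and $D_2\ge0$, so Lemma 2.6 applies. The other cases follow from Theorem 3.1. □

The estimates also apply to the projection method without a $W$-mapping or viscosity term.

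**Corollary 3.5** *Let $VI(K,B)\ne\emptyset$, $z_0\in K$ and $z_j=P_K(z_{j-1}-t_jBz_{j-1})$.*

(a) *Let $\{t_j\}$ have period $m$, with one step per period above $2\mu$ and the others in $(0,2\mu)$. Then $\{z_j\}$ converges weakly to a solution, for all such $H$, $K$, $B$ and $z_0$, if and only if $\sum_{j=1}^mt_j(2\mu-t_j)\ge0$.*

(b) *If $t_1,\dots,t_N\in(0,2\mu)$ and $\sum_{j\le N}t_j\ge4\mu$, then, for every $p\in VI(K,B)$,*
$$\operatorname{dist}(0,Bz_N+N_Kz_N)^2\le\frac{\|z_0-p\|^2-\|z_N-p\|^2}{\sum_{j\le N}t_j(2\mu-t_j)}.$$
*For each such list of steps, the right side cannot be multiplied by a constant less than one.*

*Proof* Suppose that the sum in (a) is nonnegative. After discarding finitely many iterates, we may assume that the long step ends the period. The proof of Theorem 3.1 shows that, for each solution $p$, the sequence $\|z_{nm}-p\|$ is nonincreasing and $\Gamma(z_{nm})\to0$. Lemma 2.5 and Opial's lemma give weak convergence of the whole sequence to a solution. The inequality in (b) is (3.4) with $\omega_N=1$.

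For sharpness, let $K=H=\mathbb C$, regarded as $\mathbb R^2$, and let $Bz=\zeta z$ with $\operatorname{Re}\zeta=|\zeta|^2=\varepsilon>0$. This mapping is $1$-inverse-strongly monotone. For fixed $k$ and $z_0=1$,
$$|z_k|^2=1-\varepsilon\sum_{j\le k}t_j(2-t_j)+O(\varepsilon^2),\qquad|Bz_k|^2=\varepsilon|z_k|^2.$$
If the sum in (a) is negative and $\varepsilon$ is small, each period multiplies the modulus by the same factor greater than one. In (b), the ratio of the two sides tends to one as $\varepsilon\to0$. □

**Remark 3.6** The examples for (2.2) use a weight $\gamma_1$ that depends on the schedule and may be close to one. We do not claim that the exponent $3/8$ is optimal for a fixed sequence of weights, or for the forward–backward method without a $W$-mapping. Schedules with arbitrarily placed multiple long steps are not classified here.

As an application, let $S:K\to K$ be a $\kappa$-strict pseudocontraction, where $0\le\kappa<1$. Equivalently, $B=I-S$ is $\frac{1-\kappa}2$-inverse-strongly monotone [18]. In this case $VI(K,B)=F(S)$.

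**Corollary 3.7** *In (2.2), let $R_t=P_K((1-t)I+tS)$ and use the schedule $(\eta_1,\dots,\eta_N,\lambda)$, where $0<\eta_j<1-\kappa<\lambda$. Then $x_n\to x^*$ strongly, for all $\kappa$-strict pseudocontractions $S$ and all other data, if and only if*
$$\lambda(\lambda-1+\kappa)\le\sum_{j=1}^N\eta_j(1-\kappa-\eta_j).$$

*Proof* Apply Theorem 3.1 with $2\mu=1-\kappa$. The examples in its proof have $K=H$, so in them $S=I-B$ is a $\kappa$-strict pseudocontraction of $K$ into itself. □
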